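# Optimal Rates for Weighted Kernel Herding via Stochastic Billiards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herding approximates a distribution by repeatedly mixing one new point into the current approximation. It was proposed as a way to obtain error $O(1/n)$ from $n$ points, but in an infinite-dimensional reproducing kernel Hilbert space the general guarantee has remained the Monte Carlo rate $n^{-1/2}$. We determine the best rate attainable by such updates, with free step sizes, for every spectrum $\lambda_1\ge\lambda_2\ge\cdots$ of the kernel. A randomized rule, in which the accumulated error moves as a stochastic billiard, gives maximum mean discrepancy at most a universal constant times
$$\frac1n\sum_{j\le n}\sqrt{\lambda_j}+\Big(\frac1n\sum_{j>n}\lambda_j\Big)^{1/2}$$
for all $n$ at once. A matching minimax lower bound shows that the spectrum guarantees the rate $O(1/n)$ if and only if $\sum_j\sqrt{\lambda_j}<\infty$. For finitely many features of bounded Euclidean norm, the same rule matches every moment to within $O(1/n)$, with a constant independent of the number of features.

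## 1. Introduction

Many learning and inference procedures replace a distribution $\mu$ by a few representative points. Herding [19, 3] builds these points incrementally, so that it can be stopped at any time. Bach, Lacoste-Julien and Obozinski [2] identified it as a conditional gradient method, with iterates
$$\nu_n=(1-\gamma_n)\nu_{n-1}+\gamma_n\delta_{x_n}.\tag{1}$$
The original algorithm chooses $x_n$ greedily and takes $\gamma_n=1/n$. Weighted variants use line search or other step sizes (e.g., [2, 15]). The error is the maximum mean discrepancy (MMD) between $\nu_n$ and $\mu$.

With $d<\infty$ features, herding has error $O(1/n)$ when the target mean is interior to the convex hull of the features [3, 2]. The constant depends on the distance to the boundary. Harvey and Samadi [9] removed this dependence with a different equal-weight algorithm, whose Euclidean error on $M$ data points is $O(\sqrt d\,\log^{2.5}M/n)$.

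In infinite dimensions, the interior condition fails for every continuous kernel on a compact subset of Euclidean space [2], and only the rate $n^{-1/2}$ survives. Improving on it is a long-standing problem; see [16] for a recent account. There is progress for particular one-dimensional kernels with a uniform target [18, 5]. General methods that are provably faster give up the form (1). Kernel thinning [6] targets a prescribed $n$, and reaches $1/n$ up to logarithms for smooth kernels. Bayesian quadrature [12, 20] and positive-weight kernel quadrature [11, 10] choose all the weights afresh for each $n$.

This paper determines what updates of the form (1) can achieve. We construct a sequence whose error is bounded in terms of the spectrum alone, for every kernel and target with finite trace, and we prove that the bound is minimax optimal up to a universal constant. For example, the Gaussian kernel admits error $O(1/n)$, without logarithms, for every compactly supported target. Our rule is randomized, and we make no new claim about the greedy choice of $x_n$. Its weights are unequal, which we show to be necessary, but none exceeds $20/n$.

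The accumulated error of our rule follows a Markov chain with an explicit invariant law inside a cube. The chain is a stochastic billiard [4]. The flux balance behind it is familiar from event-chain samplers [13], and its initialization comes from slice sampling [14]. Controlling a signed sum through its distribution is the idea of the self-balancing and Gaussian fixed point walks [1, 21]. Densities that change little under translation, such as the squared-cosine density below, have been used for discrepancy problems with symmetric steps $\pm z$ [17, 8]. Herding permits only steps in the direction $+z$, and the billiard handles this using only $\mathbb Ez=0$.

Section 2 fixes notation and Section 3 describes the algorithm. Section 4 proves the main theorem about it. Sections 5 and 6 apply that theorem to moment matching and to kernel herding, and Section 7 proves the lower bound.

## 2. Notation

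An *instance* is a probability space $(\mathcal X,\mu)$ together with a measurable feature map $\phi$ into a separable Hilbert space, such that $\mathbb E_\mu\|\phi\|^2<\infty$. Its kernel is $k(x,x')=\langle\phi(x),\phi(x')\rangle$. We write $\psi=\phi-\mathbb E_\mu\phi$.

The *spectrum* $\lambda_1\ge\lambda_2\ge\cdots\ge0$ lists the eigenvalues of the covariance operator $\mathbb E_\mu[\psi\otimes\psi]$, padded with zeros. These are at most the eigenvalues of the integral operator of $k$ on $L^2(\mu)$. We exclude the trivial case $\lambda_1=0$, and set
$$S_n=\sum_{j\le n}\sqrt{\lambda_j},\qquad T_n=\sum_{j>n}\lambda_j,\qquad K_n=S_n+\sqrt{nT_n},\qquad S_\infty=\sum_{j\ge1}\sqrt{\lambda_j}.$$

A *herding sequence* is any sequence of the form (1) with $x_n\in\mathcal X$, $\gamma_1=1$ and $\gamma_n\in[0,1]$. Its error is
$$e_n=\mathrm{MMD}(\nu_n,\mu)=\Big\|\int\psi\,d\nu_n\Big\|.$$
Positive weights $w_1,w_2,\dots$ define a herding sequence through $\gamma_n=w_n/W_n$, where $W_n=\sum_{t\le n}w_t$. In that case
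$$e_n=\frac{\|U_n\|}{W_n},\qquad U_n=\sum_{t\le n}w_t\psi(x_t).$$

Unmarked norms are Euclidean or Hilbert norms, and $a_\pm=\max\{\pm a,0\}$. On the cube $Q=(-1,1)^d$ we use the probability density
$$\rho(v)=\prod_{j=1}^d\cos^2(\pi v_j/2),$$
extended by zero to a $C^1$ function on $\mathbb R^d$. Since $\log\rho$ is strictly concave on $Q$, along any line meeting $Q$ the function $\rho$ increases strictly from $0$ to a maximum and then decreases strictly to $0$.

## 3. Billiard herding

The algorithm tracks a map $z:\mathcal X\to\mathbb R^d\setminus\{0\}$ with $\mathbb E_\mu\|z\|<\infty$ and $\mathbb E_\mu z=0$. The applications differ in the choice of $z$. The goal is to keep $\sum_{t\le n}w_tz(x_t)$ bounded while $W_n$ grows linearly.

We store this sum, plus a random offset, in a state $v\in Q$ that stays on one level surface of $\rho$. A point $x$ leads inward from $v$ if $\langle\nabla\rho(v),z(x)\rangle>0$. For such a point, let $w(v,x)$ be the unique $s>0$ with
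$$\rho(v+sz(x))=\rho(v).$$
The algorithm samples an inward point in proportion to this inner product, and gives it the weight $w(v,x)$. The normalizing constant is
$$D(v)=\mathbb E_\mu\langle\nabla\rho(v),z\rangle_+=\mathbb E_\mu\langle\nabla\rho(v),z\rangle_-.\tag{2}$$
The second equality holds because $\mathbb E_\mu z=0$. It says that the flow leaving $v$ equals the flow arriving at $v$.

> **Algorithm 1.** BilliardHerding$(\mu,z)$
>
> 1. Draw $g\sim\rho$ and $x_1\sim\mu$ independently. Draw $h$ uniformly from $(0,\rho(g))$.
> 2. On the line through $g$ with direction $z(x_1)$, the set $\{\rho\ge h\}$ is a segment. Call its endpoints $v_0$ and $v_1$, ordered so that $v_1=v_0+w_1z(x_1)$ with $w_1>0$.
> 3. For $t=2,3,\dots$:
>    - draw $x_t$ from the distribution $D(v_{t-1})^{-1}\langle\nabla\rho(v_{t-1}),z(x)\rangle_+\,\mu(dx)$;
>    - set $w_t=w(v_{t-1},x_t)$ and $v_t=v_{t-1}+w_tz(x_t)$.
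>
> **Output:** the points $x_t$ and weights $w_t$.

The sum is bounded by construction. What needs proof is that the chain does not linger in states from which all inward chords are short.

## 4. Theoretical analysis

Throughout, $\mathbb P$ and $\mathbb E$ refer to the randomness of Algorithm 1. We state the main theorem and derive it from a series of lemmas, which are proved afterwards.

### 4.1. Main theorem

Parts (a) and (b) suffice for finitely many features. Parts (c) and (d) are used in infinite dimensions.

**Theorem 4.1.** *Algorithm 1 is almost surely well defined, and the following hold.*

*(a) For all $n$, $\ \big\|\sum_{t\le n}w_tz(x_t)\big\|_\infty\le2$.*

*(b) For every $a>0$, $\ \mathbb P(W_n<an\text{ for some }n\ge1)\le\frac{\pi}{2}\,a\,\mathbb E_\mu\|z\|$.*

*Suppose in addition that*
$$\|z(x)\|_\infty\ge1\ \text{ for all }x,\qquad \mathbb E_\mu\|z\|^2\le2.\tag{3}$$
*Then $w_t\le2$ for all $t$, and the following also hold.*

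*(c) Let $y$ be a measurable map from $\mathcal X$ to a separable Hilbert space, with $\mathbb E_\mu\|y\|^2\le T$ and $\mathbb E_\mu\langle f,y\rangle^2\le\theta$ for all unit vectors $f$. Then*
$$\mathbb E\max_{t\le n}\Big\|\sum_{s\le t}w_sy(x_s)\Big\|\le9\sqrt{nT}+18n\sqrt\theta.$$

*(d) Partition $Q$ into $M$ measurable cells. The probability that none of $v_1,\dots,v_n$ lies in the cell of $v_0$ is at most $5M/n$.*

*Proof.* Let $Z=\int D(v)\,dv$. Lemma 4.3 shows that the algorithm is well defined, and that $d\mathbb P=Zw_1\,d\mathbb P_*$ for a law $\mathbb P_*$ under which $(v_{t-1},x_t)_{t\ge1}$ is stationary.

The sum in (a) equals $v_n-v_0$, and both points lie in $Q$.

Let $B$ be the event in (b). Since $\mathbb E_*w_1=1/Z<\infty$, Lemma 4.2(i) applies to $\xi_t=a-w_t$ and gives $\mathbb E_*[w_1\mathbf 1_B]\le a$. Hence $\mathbb P(B)\le Za$, and Lemma 4.4 bounds $Z$.

Under (3), we have $w_t\le\|v_t-v_{t-1}\|_\infty\le2$ and $Z\le\pi/\sqrt2$. Therefore
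$$\mathbb P\le2Z\,\mathbb P_*\le5\,\mathbb P_*.\tag{4}$$
Multiplying the bound of Lemma 4.5 by $2Z$ gives $4\sqrt{2ZnT}+4\sqrt2\,\pi n\sqrt\theta$, which proves (c).

For (d), let $E_i$ be the event that none of $v_{i+1},\dots,v_{i+n}$ lies in the cell of $v_i$. If $E_i$ occurs and $0\le i<i'<n$, then $v_i$ and $v_{i'}$ lie in different cells. So at most $M$ of $E_0,\dots,E_{n-1}$ occur. Stationarity gives $\mathbb P_*(E_0)\le M/n$, and (4) finishes the proof. ∎

### 4.2. Technical lemmas

We first record two standard facts.

**Lemma 4.2.**

*(i) (Maximal ergodic theorem [7].) If $(\xi_t)_{t\ge1}$ is stationary and integrable, and $B$ is the event that $\xi_1+\dots+\xi_n>0$ for some $n$, then $\mathbb E[\xi_1\mathbf 1_B]\ge0$.*

*(ii) (Doob's inequality.) A square-integrable martingale $(Y_t)$ in a Hilbert space satisfies $\mathbb E\max_{t\le n}\|Y_t\|^2\le4\,\mathbb E\|Y_n\|^2$.*

The next lemma identifies the invariant law. The constant $Z$ is positive because $z\ne0$, and finite by Lemma 4.4.

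**Lemma 4.3.** *The probability measure*
$$\Pi(dv,dx)=Z^{-1}\langle\nabla\rho(v),z(x)\rangle_+\,dv\,\mu(dx)$$
*is invariant for the Markov chain $(v_{t-1},x_t)$. Let $\mathbb P_*$ be the law of the chain started from $\Pi$. Then $d\mathbb P=Zw_1\,d\mathbb P_*$, and $D(v_t)>0$ for all $t$ almost surely under both laws.*

*Proof.* Fix $x$ and write $z=z(x)$. Decompose $v=b+sz$ with $b\perp z$, so that $dv=\|z\|\,ds\,db$. On a line meeting $Q$, put $r(s)=\rho(b+sz)$. Then $r'(s)=\langle\nabla\rho(b+sz),z\rangle$.

For $0<h<\max r$, let $\alpha(h)<\beta(h)$ be the two solutions of $r(s)=h$. The point $b+\alpha(h)z$ has weight $\beta(h)-\alpha(h)$ and is moved to $b+\beta(h)z$. Substituting $h=r(s)$ on each monotone branch gives, for measurable $G\ge0$,
$$\int G(s)\,r'(s)_+\,ds=\int_0^{\max r}G(\alpha(h))\,dh,\qquad \int G(s)\,r'(s)_-\,ds=\int_0^{\max r}G(\beta(h))\,dh.\tag{5}$$
It follows that, for measurable $F\ge0$,
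$$\int F\big(v+w(v,x)z\big)\langle\nabla\rho(v),z\rangle_+\,dv=\int F(v)\langle\nabla\rho(v),z\rangle_-\,dv,$$
because both sides equal $\|z\|\iint F(b+\beta(h)z)\,dh\,db$.

Now integrate over $x$ and use (2). Under $\Pi$, the new state $v+w(v,x)z(x)$ has density $D/Z$, which is also the density of $v$. In particular, $D$ is almost surely positive at both states. The conditional law of $x$ given $v$ under $\Pi$ is the sampling rule in Step 3. Hence $\Pi$ is invariant.

It remains to identify the initial law. The pair $(g,h)$ is uniform on the region under the graph of $\rho$. Given $x_1=x$, the first identity in (5) yields
$$\mathbb E[F(v_0)\mid x_1=x]=\|z\|\iint\big(\beta(h)-\alpha(h)\big)F(b+\alpha(h)z)\,dh\,db=\int F(v)\,w(v,x)\langle\nabla\rho(v),z\rangle_+\,dv.$$
So $(v_0,x_1)$ has density $Zw$ with respect to $\Pi$. The two chains have the same transitions, and therefore $d\mathbb P=Zw_1\,d\mathbb P_*$. ∎

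The following estimate is the reason that the dimension does not appear in Theorem 4.1.

**Lemma 4.4.** *We have*
$$Z\le\frac\pi2\,\mathbb E_\mu\|z\|,\qquad \int\big(\mathbb E_\mu\langle\nabla\rho(v),z\rangle^2\big)^{1/2}dv\le\pi\big(\mathbb E_\mu\|z\|^2\big)^{1/2}.$$

*Proof.* For $v\sim\rho$, the variables $\partial_j\log\rho(v)=-\pi\tan(\pi v_j/2)$ are independent and centered. Their variance is $\pi^2\int_{-1}^1\sin^2(\pi s/2)\,ds=\pi^2$. Thus, for every $u\in\mathbb R^d$,
$$\int_Q\frac{\langle\nabla\rho(v),u\rangle^2}{\rho(v)}\,dv=\pi^2\|u\|^2.\tag{6}$$
Since $\int\rho=1$, Cauchy–Schwarz gives $\int|\langle\nabla\rho,u\rangle|\le\pi\|u\|$. By (2), $Z=\frac12\mathbb E_\mu\int|\langle\nabla\rho,z\rangle|$, which proves the first bound. For the second, average (6) over $u=z(x)$ and then apply Cauchy–Schwarz in $v$. ∎

Finally, we control features that the algorithm does not track.

**Lemma 4.5.** *Assume (3), and let $y,T,\theta$ be as in Theorem 4.1(c). Then*
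$$\mathbb E_*\max_{t\le n}\Big\|\sum_{s\le t}w_sy(x_s)\Big\|\le2\sqrt{\frac{2nT}{Z}}+\frac{2\sqrt2\,\pi n\sqrt\theta}{Z}.$$

*Proof.* Under $\mathbb P_*$, the conditional mean of $w_ty(x_t)$ given $v_0,x_1,\dots,x_{t-1}$ is $m(v_{t-1})$, where
$$m(v)=\frac1{D(v)}\int w(v,x)\,y(x)\,\langle\nabla\rho(v),z(x)\rangle_+\,\mu(dx).$$
Pair this with a unit vector, and use $w\le2$ and Cauchy–Schwarz. We obtain
$$\|m(v)\|\le\frac{2\sqrt\theta}{D(v)}\big(\mathbb E_\mu\langle\nabla\rho(v),z\rangle^2\big)^{1/2}.$$
Each state has density $D/Z$, so Lemma 4.4 gives $\mathbb E_*\|m(v_{t-1})\|\le2\sqrt2\,\pi\sqrt\theta/Z$.

The vectors $w_ty(x_t)-m(v_{t-1})$ are martingale differences. Their second moments are at most
$$\mathbb E_*\big[w_1^2\|y(x_1)\|^2\big]\le2\,\mathbb E_*\big[w_1\|y(x_1)\|^2\big]=\frac2Z\,\mathbb E\|y(x_1)\|^2\le\frac{2T}Z,$$
because $x_1\sim\mu$ under $\mathbb P$. Apply Lemma 4.2(ii) to the martingale, and the triangle inequality to the conditional means. ∎

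## 5. Moment matching

We begin with the original setting of herding, in which $\phi$ takes values in $\mathbb R^d$.

### 5.1. Choice of $z$ for moment matching

If $\psi(x)=0$ for some $x$, that point alone matches every moment. Otherwise we take $z=\psi$. When $\mu$ is supported on $M$ points, one step of Algorithm 1 requires $O(Md)$ operations and the solution of one scalar equation.

### 5.2. Error analysis

**Proposition 1.** *Let $0<\delta<1$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\Big\|\int\phi\,d\nu_n-\int\phi\,d\mu\Big\|_\infty\le\frac{\pi\,\mathbb E_\mu\|\psi\|}{\delta\,n}\qquad\text{for all }n\ge1.$$

*Proof.* Apply Theorem 4.1(b) with $a=2\delta/(\pi\,\mathbb E_\mu\|\psi\|)$, and divide the bound in Theorem 4.1(a) by $W_n\ge an$. ∎

**Remark 1.** For features in the Euclidean unit ball, the maximum error is $O(1/n)$. The Euclidean error is therefore $O(\sqrt d/n)$, with no dependence on the number of data points.

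For features in $[-1,1]^d$, the maximum error is $O(\sqrt d/n)$, and the factor $\sqrt d$ is needed. To see this, let $\mu$ be uniform on the columns of a $d\times d$ Hadamard matrix $H$. Any $\nu$ supported on at most $n=d/2$ columns has
$$\|H(\nu-\mu)\|_\infty\ge\|\nu-\mu\|_2\ge d^{-1/2}=\frac{\sqrt d}{2n}.$$

## 6. Kernel herding

We now consider an arbitrary instance. The kernel need not be bounded or continuous.

### 6.1. Choice of $z$ for kernel herding

Fix $N\ge1$. Let $J=\{j\le N:\lambda_j>0\}$, and let $(f_j)_{j\in J}$ be corresponding orthonormal eigenvectors of the covariance. We enlarge $\mathcal X$ by an independent uniform sign $\varepsilon$, which is dropped from the output, and define
$$z(x,\varepsilon)=\Big(\varepsilon,\ \big(\langle\psi(x),f_j\rangle/a_j\big)_{j\in J}\Big),\qquad a_j^2=S_N\sqrt{\lambda_j}.\tag{7}$$
This map is centered, $\|z\|_\infty\ge1$, and $\mathbb E_\mu\|z\|^2=1+\sum_{j\in J}\lambda_j/a_j^2=2$. So (3) holds. Note also that $\sum_{j\in J}a_j^2=S_N^2$.

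Let $y(x)$ be the component of $\psi(x)$ orthogonal to $(f_j)_{j\in J}$. It satisfies the assumptions of Theorem 4.1(c) with $T=T_N$ and $\theta=\lambda_{N+1}$.

### 6.2. Error analysis

**Theorem 6.1.** *There is a universal constant $C$ such that every instance has a herding sequence with*
$$e_n\le\frac{C\,K_n}{n}\qquad\text{for all }n\ge1.$$
*Its weights satisfy $0<w_t/W_n\le20/n$ for all $t\le n$.*

We assemble the sequence from blocks. A *block* is a finite or infinite list of pairs $(x_t,w_t)$ with $0<w_t\le2$ and $W_t\ge t/10$ for every index $t$. A concatenation of blocks is again a block.

**Lemma 6.2.**

*(i) For every finite $N$, there is a block of length $N$ with $\|U_t\|\le74K_N$ for all $t\le N$.*

*(ii) If $S_\infty<\infty$, there is an infinite block with $\|U_t\|\le6S_\infty$ for all $t$.*

*Proof.* (i) Run Algorithm 1 with the map (7). By Theorem 4.1(a), the component of $U_t$ in the span of $(f_j)_{j\in J}$ has norm at most $2S_N$. By Theorem 4.1(b), the condition $W_t\ge t/10$ fails for some $t$ with probability at most $\pi\sqrt2/20<1/4$.

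Put $r_N=\sqrt{NT_N}+N\sqrt{\lambda_{N+1}}$, and note that $r_N\le K_N$. By Theorem 4.1(c) and Markov's inequality, with probability at least $3/4$,
$$\max_{t\le N}\Big\|\sum_{s\le t}w_sy(x_s)\Big\|\le72\,r_N.\tag{8}$$
So with probability at least $1/2$, the first $N$ steps form a block satisfying (8). Such a block has $\|U_t\|\le2S_N+72r_N\le74K_N$.

(ii) Write $S=S_\infty$. We first build finite blocks whose total sum is nearly zero. Fix $0<\eta\le S$, and choose $m$ such that
$$2\Big(S\sum_{j>m}\sqrt{\lambda_j}\Big)^{1/2}\le\eta.$$
Partition $Q$ by dividing each feature coordinate $j\le m$ into intervals of length at most $\eta/S$. The number of cells is at most $M=\lceil2S/\eta\rceil^m$, whatever the value of $N$.

The sequence $\sqrt{\lambda_j}$ is nonincreasing and summable, so $N\sqrt{\lambda_{N+1}}\to0$. Since $NT_N\le SN\sqrt{\lambda_{N+1}}$, we get $r_N\to0$. Take $N\ge m$ with $72r_N\le\eta$ and $5M/N\le1/4$.

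By Theorem 4.1(d), with probability at least $1/4$ the event from (i) holds and some $v_\tau$ with $1\le\tau\le N$ lies in the cell of $v_0$. Stop the block at $\tau$, and split $U_\tau$ into three parts:

- the coordinates $j\le m$ contribute norm at most $S_N\,\eta/S\le\eta$, because $v_\tau$ and $v_0$ share a cell;
- the coordinates $m<j\le N$ contribute at most $2\big(\sum_{j>m}a_j^2\big)^{1/2}\le\eta$;
- the remaining component contributes at most $\eta$, by (8).

Thus $\|U_\tau\|\le3\eta$, while $\|U_t\|\le2S+\eta\le3S$ for all $t\le\tau$.

Concatenate such blocks for $\eta=2^{-i}S$, $i=1,2,\dots$. At any time, the completed blocks contribute at most $3S$, and the current block contributes at most $3S$. ∎

*Proof of Theorem 6.1.* We first check that $K_n$ is monotone up to a constant. For $m\le n$,
$$m\sum_{m<j\le n}\lambda_j\le m\sqrt{\lambda_m}\,(S_n-S_m)\le S_m(S_n-S_m)\le S_n^2/4.$$
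Hence $K_m\le S_n+S_n/2+\sqrt{nT_n}$, and so
$$K_n^*:=\max_{m\le n}K_m\le\tfrac32K_n.\tag{9}$$

For $i\ge0$, let $N_i=\sup\{N:K_N^*\le2^iK_1\}\ge1$. If $N_i=\infty$, then $S_\infty\le2^iK_1$. In either case, Lemma 6.2 provides a block of length $N_i$ whose partial sums have norm at most $74\cdot2^iK_1$. Concatenate these blocks in order, ending with the first infinite one if there is one.

Given $n$, let $i$ be the least index with $N_i\ge n$. The $n$-th point lies in one of the blocks $0,\dots,i$, so $\|U_n\|\le148\cdot2^iK_1$. If $i\ge1$, then $N_{i-1}<n$ gives $2^iK_1\le2K_n^*$, and this inequality is trivial if $i=0$. By (9), $\|U_n\|\le444K_n$. Since $W_n\ge n/10$ and $w_t\le2$, the theorem follows with $C=4440$. ∎

**Remark 2.** The construction uses the mean embedding, the leading eigenvectors of the covariance, and the sampling step of Algorithm 1. Each finite block can be checked and redrawn if it fails, and each attempt succeeds with probability at least $1/4$. When $S_\infty<\infty$, Lemma 6.2(ii) alone gives $e_n\le60S_\infty/n$ for all $n$.

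**Remark 3.** If $\lambda_j=O(j^{-2\alpha})$ with $\alpha>1/2$, Theorem 6.1 gives
$$e_n=\begin{cases}O(n^{-\alpha}),&\alpha<1,\\ O(n^{-1}\log n),&\alpha=1,\\ O(n^{-1}),&\alpha>1.\end{cases}$$
For a Sobolev or Matérn kernel of Sobolev order $s>d/2$ on $[0,1]^d$, and a target with bounded density, one can take $\alpha=s/d$. For a smooth kernel, such as the Gaussian or inverse multiquadric, and any compactly supported target, every $\alpha$ is admissible. The general guarantee of [2] is $O(n^{-1/2})$ in all these cases.

## 7. Optimality

Fix a nonincreasing summable sequence $\lambda$ with $\lambda_1>0$, and define $S_n,T_n,K_n$ from it. Let $\mathcal I(\lambda)$ be the class of instances whose $j$-th eigenvalue is at most $\lambda_j$ for every $j$. We show that Theorem 6.1 is optimal on this class among guarantees that hold at all times.

### 7.1. Choice of the instance

Take integers $m\le N$ with $\lambda_m>0$. Let $\mathcal X=\{1,\dots,m\}\times\{1,\dots,N\}$, with independent coordinates under $\mu$. The first coordinate has law $p_j=\sqrt{\lambda_j}/S_m$, and the second is uniform. With orthonormal vectors $f_1,\dots,f_m,f'_1,\dots,f'_N$, define
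$$\phi(j,i)=\sqrt{\lambda_j/p_j}\;f_j+\sqrt{N\lambda_{2N}}\;f'_i.\tag{10}$$
The covariance is block diagonal, with blocks bounded by $\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $\lambda_{2N}I_N$. As $m+N\le2N$, the instance belongs to $\mathcal I(\lambda)$. If $\nu$ has marginals $u$ and $q$, then
$$\mathrm{MMD}(\nu,\mu)^2=\sum_{j\le m}\frac{\lambda_j}{p_j}(u_j-p_j)^2+N\lambda_{2N}\sum_{i\le N}\Big(q_i-\frac1N\Big)^2.\tag{11}$$
The second term forces an accurate sequence to keep diluting its earlier points. Dilution makes each $u_j$ decay between visits to $j$, and the first term measures the resulting error.

### 7.2. Error analysis

**Theorem 7.1.** *There are universal constants $c,C'>0$ such that, for every $\lambda$ and $n$,*
$$cK_n\le\sup_{\mathcal I(\lambda)}\ \inf_{\text{herding sequences}}\ \max_{t\le n}\,t\,e_t\le C'K_n.$$

The main step is to account for the term $S_n$.

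**Lemma 7.2.** *For every $n$, there is an instance in $\mathcal I(\lambda)$ on a finite set, with $\|\phi\|^2\le2S_n\sqrt{\lambda_1}$, on which every herding sequence has $\max_{t\le n}te_t\ge S_n/6400$.*

*Proof.* Put $A=S_n/6400$. Suppose that every such instance has a herding sequence with $te_t<A$ for all $t\le n$.

The instance in which $\phi$ is uniform on $\{\pm\sqrt{\lambda_1}\}$ has $e_1=\sqrt{\lambda_1}$, so $\sqrt{\lambda_1}<A$. Let $m\ge1$ be the largest index with $S_m\le S_n/8$. Then $\lambda_m>0$, and monotonicity of $\lambda$ gives
$$S_m\ge S_{m+1}/2>S_n/16\ge2\sqrt{\lambda_1},\qquad S_{4m}\le4S_m\le S_n/2.\tag{12}$$

*Choosing $N$.* For $k\ge1$, let $b_k=2^km\sqrt{\lambda_{2^{k+1}m}}$. The indices $2^{k+1}m<j\le2^{k+2}m$ contribute at most $2b_k$ to $\sum_j\sqrt{\lambda_j}$. Suppose that $b_k<A/(2^{k/4}-1)$ for every $k\ge1$ with $2^km\le n$. Then (12) would give
$$\frac{S_n}2\le S_n-S_{4m}\le2A\sum_{k\ge1}\frac1{2^{k/4}-1}\le68A,$$
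which is false. So there is $k\ge1$ with $N:=2^km\le n$, $b_k>0$ and $1+A/b_k\le2^{k/4}$.

Consider the instance (10) for these $m$ and $N$. It satisfies
$$\|\phi\|^2\le\big(S_m+N\sqrt{\lambda_{2N}}\big)\sqrt{\lambda_1}\le2S_n\sqrt{\lambda_1}.$$
By assumption, it has a herding sequence with $te_t<A$ for all $t\le n$.

*Dilution.* Let $q^{(t)}$ be the second marginal of $\nu_t$. Since $q^{(m)}$ has at most $m$ atoms, $\|q^{(m)}\|\ge m^{-1/2}$. By (11) and $e_N<A/N$,
$$\|q^{(N)}\|\le N^{-1/2}(1+A/b_k)\le N^{-1/2}\,2^{k/4}.$$
The update (1) gives $q^{(N)}\ge q^{(m)}\prod_{m<t\le N}(1-\gamma_t)$ coordinatewise. This product is therefore at most $2^{-k/4}$. Hence some $\tau\in\{m,2m,4m,\dots,N/2\}$ satisfies
$$\prod_{\tau<t\le2\tau}(1-\gamma_t)\le2^{-1/4}.\tag{13}$$

*Oscillation.* Interpolate each step $\tau<t\le2\tau$ by the path
$$e^{-\sigma}\nu_{t-1}+(1-e^{-\sigma})\delta_{x_t},\qquad0\le\sigma\le-\log(1-\gamma_t),$$
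and run these paths one after another. By (13), their total duration, possibly infinite, is at least $s_0=(\log2)/4$. Keep the part $\nu(s)$ with $0\le s\le s_0$. Each $\nu(s)$ is a convex combination of two consecutive iterates, so its error is at most $A/\tau$.

Call $j$ *active* during step $t$ if $j$ is the first coordinate of $x_t$. Let $n_j$ be the number of steps in $(\tau,2\tau]$ during which $j$ is active. On an interval of length $\ell\le s_0$ where $j$ is inactive, its mass has the form $\kappa e^{-s}$, with $s$ measured from the start of the interval. For every $\kappa$,
$$\int_0^\ell(\kappa e^{-s}-p_j)^2\,ds\ge e^{-2s_0}\int_0^\ell(\kappa-p_je^s)^2\,ds\ge\frac{p_j^2\ell^3}{12\sqrt2}\ge\frac{p_j^2\ell^3}{17}.$$
The middle inequality holds because $|e^s-e^{s'}|\ge|s-s'|$ for $s,s'\ge0$, so $e^s$ has variance at least $\ell^2/12$ when $s$ is uniform on $[0,\ell]$.

At most one index is active for more than half of $[0,s_0]$. Let $I$ consist of the other indices. For $j\in I$, the inactive times form at most $n_j+1$ intervals, of total length at least $s_0/2$. By convexity, the cubes of their lengths sum to at least $(s_0/2)^3/(n_j+1)^2$. Integrating (11) over $[0,s_0]$ and applying Hölder's inequality gives
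$$\frac{s_0A^2}{\tau^2}\ge\frac{s_0^3}{136\,S_m}\sum_{j\in I}\frac{\lambda_j^{3/2}}{(n_j+1)^2}\ge\frac{s_0^3}{136\,S_m}\cdot\frac{\big(\sum_{j\in I}\sqrt{\lambda_j}\big)^3}{\big(\sum_{j\in I}(n_j+1)\big)^2}\ge\frac{s_0^3}{136\,S_m}\cdot\frac{(S_m/2)^3}{(2\tau)^2}.$$
The last step uses (12) and $\sum_j(n_j+1)=\tau+m\le2\tau$. We conclude that
$$A\ge\frac{s_0S_m}{66}>\frac{S_m}{400}>\frac{S_n}{6400}=A,$$
a contradiction. ∎

*Proof of Theorem 7.1.* The quantity $K_t$ is nondecreasing in each eigenvalue, so the upper bound follows from Theorem 6.1 and (9).

For the lower bound, first suppose that $T_n\le4n\lambda_{n+1}$. Then $\sqrt{nT_n}\le2n\sqrt{\lambda_{n+1}}\le2S_n$, and Lemma 7.2 suffices.

Otherwise, take $\mathcal X=\{j>n:\lambda_j>0\}$, $\mu(j)=\lambda_j/T_n$ and $\phi(j)=\sqrt{T_n}\,f_j$, with the $f_j$ orthonormal. This instance belongs to $\mathcal I(\lambda)$, and $\|\mu\|_2^2\le\lambda_{n+1}/T_n\le1/(4n)$. Every $\nu_n$ has at most $n$ atoms, so $\|\nu_n\|_2\ge n^{-1/2}$. Therefore
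$$ne_n=n\sqrt{T_n}\,\|\nu_n-\mu\|_2\ge\tfrac12\sqrt{nT_n}.$$
Together with Lemma 7.2, this proves the lower bound. ∎

We can now say exactly which spectra guarantee the rate $1/n$.

**Proposition 2.** *If $\sum_j\sqrt{\lambda_j}<\infty$, then every instance in $\mathcal I(\lambda)$ has a herding sequence with $\sup_nne_n<\infty$. If $\sum_j\sqrt{\lambda_j}=\infty$, then $\mathcal I(\lambda)$ contains an instance, with a continuous kernel on a compact metric space, on which every herding sequence has $\sup_nne_n=\infty$.*

*Proof.* The first statement follows from Lemma 6.2(ii).

For the second, recall that $\lambda_j\to0$. We can therefore choose disjoint finite intervals of indices $I_1,I_2,\dots$ such that $\sqrt{\lambda_j}\le2^{-i}$ on $I_i$ and $i\le\sum_{j\in I_i}\sqrt{\lambda_j}\le i+1$. Apply Lemma 7.2 to the sequence $(\lambda_j)_{j\in I_i}$, padded with zeros, with $n=|I_i|$. This gives a finite instance $(\mathcal X_i,\mu_i,\phi_i)$ with $\|\phi_i\|^2\le2(i+1)2^{-i}$, on which every herding sequence has $\sup_tte_t\ge i/6400$.

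Take the product of these probability spaces, with feature map $\phi=\bigoplus_i\phi_i$. The product is a compact metrizable space. The series defining $\phi$ converges uniformly, so the kernel is continuous. The covariance is block diagonal and the intervals $I_i$ are disjoint, so the instance belongs to $\mathcal I(\lambda)$. A herding sequence on the product projects to a herding sequence on each factor, with no larger error. Hence $\sup_tte_t\ge i/6400$ for every $i$. ∎

**Remark 4.** The first statement of Proposition 2 fails for equal weights whenever all the $\lambda_j$ are positive, however fast they decay. Take $\mu(j)=p_j=\lambda_j/T_0$ and $\phi(j)=\sqrt{T_0}\,f_j$ for $j\ge1$, with the $f_j$ orthonormal. If $\gamma_n=1/n$, every $n\nu_n(j)$ is an integer, so
$$n^2e_n^2\ge T_0\sum_j\operatorname{dist}(np_j,\mathbb Z)^2\ge\frac{T_0}{\pi^2}\sum_j\sin^2(\pi np_j).$$
Since $0<p_j<1$, each term of the last sum has long-run average $1/2$ in $n$. There are infinitely many terms, so $ne_n$ is unbounded.
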